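\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\pen}{pen}

\title{Generalized $N$ person Hat Game is NEXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the generalized version of Ebert's two color hat problem, each player has his own probability of receiving a white hat. For three and four players the maximal winning probability is given by a short table of formulas. We ask how hard it is to find when the number of players is arbitrary. We prove that deciding whether the team can win with at least a given probability is NEXP-complete, when the hat probabilities and the target are rational numbers written in binary. So this problem is not in NP. Unless EXP${}={}$NEXP, it cannot even be solved in time polynomial in the number of hat configurations and the length of the input. The proof encodes the 3-coloring problem of an exponentially large graph in the hat probabilities alone.
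\end{abstract}
\maketitle

\section{Introduction}
Ebert posed his hat problem in his 1998 thesis~\cite{E}. Each of $N$ players receives a white or a black hat and sees every hat except his own. At one signal, each player names a color or passes. The team wins when somebody names a color and nobody is wrong about his own hat. For fair hats, Hamming codes give optimal strategies when $N=2^k-1$~\cite{EMV}, and Lenstra and Seroussi~\cite{LS} identified strategies with covering codes of radius one for every $N$. Van Uem~\cite{U1} studied the generalized game, in which the hats are independent and each player has his own, publicly known, probability of a white hat. He solved it for three and four players. After flipping colors and sorting the players, two strategies suffice for three players and three strategies for four, and simple inequalities tell which one to use. Five players with a common probability are treated in~\cite{U2}. The general method proposed in~\cite{U1} is a search among the $2^{2^N}$ sets of hat configurations.

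We ask whether there is any efficient rule that gives the maximal winning probability of the generalized game for all $N$. The answer is no. When the probabilities are rational numbers written in binary, deciding whether the team can reach a given winning probability is complete for nondeterministic exponential time (Theorem~\ref{main}). We know of no earlier hardness result for this game, not even NP-hardness.

Games with incomplete information have been a source of NEXP-complete problems since the work of Peterson, Reif and Azhar~\cite{PRA}, and we start from their dependency quantified Boolean formulas. Brice, Henzinger and Thejaswini~\cite{BHT} recently used the same starting point for another team game. In those results the winning condition is part of the input. In the Hat Game it is fixed and treats all players alike, so everything has to be encoded in one number per player. Closer in this respect are the NP-hardness and \#P-hardness results of Natura, Neuwohner and Weltge~\cite{NNW} for a different covering problem on the cube with a product measure. Two further ideas are borrowed. Succinctly described graphs have exponentially harder problems, by Papadimitriou and Yannakakis~\cite{PY}. Subset sum solutions, joined when they differ in few elements, can carry a computation, by Cardinal et al.~\cite{CDE}.

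In section 2 we recall adequate sets and state the decision problem. In section 3 we show that the Hat Game can simulate a game in which each configuration buys a matching. In section 4 we prove that 3-coloring certain graphs of subset sum solutions is NEXP-hard. Section 5 is the central step: it turns this coloring problem into a Matching Game. Section 6 gives the main theorem, and section 7 its consequences for algorithms and for optimal decision matrices.

\section{Adequate set}
Let $V$ be the set of players. Player $v$ has a white hat with probability $p_v$ and a black hat with probability $q_v=1-p_v$, where $0<p_v<1$. His \emph{odds} are $r_v=p_v/q_v$. A \emph{configuration} is the set $y\subseteq V$ of players with a white hat. Its \emph{weight} is $w(y)=\prod_{v\in y}r_v$, and the weight of a set of configurations is the sum of the weights of its elements. The probability of $y$ is $w(y)/Z$, where $Z=w(2^V)=\prod_v(1+r_v)$.

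The distance between $y$ and $y'$ is $|y\triangle y'|$. The \emph{ball} $B(y)$ consists of the configurations at distance at most 1 from $y$, and $B(C)=\bigcup_{y\in C}B(y)$. We put
\begin{equation}\label{W}
W(y)=\frac{w(B(y))}{w(y)}=1+\sum_{v\notin y}r_v+\sum_{v\in y}\frac1{r_v}.
\end{equation}
Two configurations are \emph{close} when their distance is 1 or 2. Equivalently, they are different and lie in a common ball.

\begin{definition}
A set $C$ of configurations is adequate when $B(C)=2^V$. We write $\gamma$ for the least weight of an adequate set.
\end{definition}

\begin{theorem}[\cite{LS,U1}]\label{adequate}
The maximal winning probability is $1-\gamma/Z$.
\end{theorem}
\begin{proof}
In a winning configuration some player guesses right, and changing his hat gives a losing configuration. So the losing configurations form an adequate set. Conversely, let $C$ be adequate. Each player considers the two configurations that agree with what he sees. If exactly one of them is in $C$, he guesses according to the other one, and otherwise he passes. The team then wins outside $C$. A randomized strategy is a mixture of deterministic ones and cannot do better.
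\end{proof}

We study the following problem.
\begin{quote}
\textsc{Hat}. Given rational numbers $p_1,\dots,p_N\in(0,1)$ and $\theta$, written as fractions in binary, decide whether the maximal winning probability is at least $\theta$.
\end{quote}
NEXP is the class of problems solvable by a nondeterministic machine in time $2^{\mathrm{poly}(\sigma)}$, where $\sigma$ is the length of the input. EXP is its deterministic version. All our reductions are polynomial-time many-one reductions.

\section{Matching Game}
\begin{definition}
A Matching Game consists of a set $V$ of players with rational odds $r_v>0$ and a finite set $I$ with rational prices $c_i>0$. An edge is a two-element subset of $I$. The price $c(\cdot)$ of a subset of $I$, or of a matching, is the sum of the prices of the elements that it covers. A plan $P$ assigns a matching $P_y$ to each configuration $y\subseteq V$. Its profit is
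\[
\Phi(P)=\sum_{y}w(y)\bigl(|U_y(P)|-c(P_y)\bigr),\qquad\text{where } U_y(P)=\bigcup_{y'\in B(y)}P_{y'}.
\]
\end{definition}

So a configuration pays for its own edges and is rewarded for each different edge in its ball. Changing the order of summation gives
\begin{equation}\label{profit}
\Phi(P)=\sum_y w(y)\sum_{e\in P_y}\bigl(W(y)-c(e)\bigr)-\col(P),
\end{equation}
where the \emph{collision loss} is
\[
\col(P)=\sum_y w(y)\Bigl(\sum_{y'\in B(y)}|P_{y'}|-|U_y(P)|\Bigr)\geq0.
\]
We have $\col(P)=0$ exactly when close configurations never share an edge. Deleting $e$ from $P_y$ saves $w(y)c(e)$ and loses at most $w(y)W(y)$. Hence in an optimal plan
\begin{equation}\label{useless}
e\in P_y\quad\text{implies}\quad c(e)\le W(y).
\end{equation}

\begin{theorem}\label{simulate}
Given a Matching Game and rational numbers $\Theta$ and $\eta>0$, one can construct in polynomial time an instance of \textsc{Hat} with the following property. If the maximal profit $\Phi^*$ is at least $\Theta+\eta$, the answer is yes. If $\Phi^*\le\Theta-\eta$, the answer is no.
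\end{theorem}
\begin{proof}
First add to $I$ four elements whose prices exceed $1+\sum_v(r_v+1/r_v)$. By \eqref{useless} no optimal plan uses them, so $\Phi^*$ does not change. Let $i^*$ be one of them, and let $g=|I|\geq4$.

The team consists of $V$, of $I$, and of one \emph{leader}. The players of $V$ keep their odds. For a large integer $M$, player $i\in I$ has odds $r_i=M+c_i$, and the leader has odds
\[
R=\sum_{i\in I}r_i-2M=(g-2)M+c(I).
\]
Below, $O(M^j)$ stands for a quantity of absolute value at most $2^{\pi(\sigma)}M^j$, where $\sigma$ is the length of the given data and $\pi$ is a fixed polynomial. Such a bound holds for each error term, because it is bounded by a sum of at most exponentially many products of polynomially many given numbers and their inverses. So a sufficiently large $M$ has polynomially many digits.

Let $\Omega$ be the set of configurations without the leader. We write its elements as $(S,y)$, with $S\subseteq I$ and $y\subseteq V$, and call $|S|$ the \emph{level}. An adequate set for the whole team is a pair $C,C'\subseteq\Omega$, where the leader is white in $C$ and black in $C'$, such that
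\[
B(C)\cup C'=\Omega\qquad\text{and}\qquad C\cup B(C')=\Omega.
\]
Its weight is $Rw(C)+w(C')$. By the first condition this is at least $w(\Omega)-\Psi(C)$, where
\[
\Psi(C)=w(B(C))-Rw(C).
\]

Let $C$ maximize $\Psi$. Suppose that $C$ contains a point of level at least 3, or a point $(\{i,j\},y)$ together with a point $(\{i,k\},y)$, where $i,j,k$ are different. In the second case both points cover $(\{i,j,k\},y)$. In either case, deleting the first point uncovers at most $(g-3)M+O(1)$ times its own weight, and saves $R$ times its own weight. This is impossible for large $M$. So $C$ has no levels above 2, and the sets $P_y=\{e:|e|=2,\ (e,y)\in C\}$ form a plan.

We evaluate $\Psi$ for any $C$ of this form. A point $(\{i,j\},y)\in C$ covers weight $w(y)r_ir_j(R+2M-r_i-r_j)$ on level 3, and no point of level 3 is covered twice. After subtracting its cost $w(y)r_ir_jR$, we are left with
\[
-w(y)r_ir_j(c_i+c_j)=-M^2w(y)(c_i+c_j)+O(M).
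\]
Let $S_y=\{i:(\{i\},y)\in C\}$, and let $E_y$ be the set of edges that meet $S_y$. A point $(e,y)$ of level 2 is covered exactly when $e\in U_y(P)\cup E_y$. The weight covered on levels 0 and 1 is $O(M)$, and so is the cost of level 0. With $Z=w(2^V)$ we get
\begin{align*}
\Psi(C)&=M^2\sum_yw(y)\bigl(|U_y(P)\cup E_y|-(g-2)|S_y|-c(P_y)\bigr)+O(M)\\
&\le M^2(\Phi(P)+Z)+O(M),
\end{align*}
because $|E_y|=(g-1)|S_y|-\binom{|S_y|}{2}\le(g-2)|S_y|+1$.

In the other direction, take an optimal plan $P$, and let $C$ consist of all $(e,y)$ with $e\in P_y$ and all $(\{i^*\},y)$. The $g-1$ edges at $i^*$ are not in $U_y(P)$, so $\Psi(C)=M^2(\Phi^*+Z)+O(M)$. Let $C'$ be $\Omega\setminus B(C)$ together with all of levels 0 and 1. This addition has weight $O(M)$. The set $C'$ contains every level except possibly 2 and 3, and these two are covered from levels 1 and 4. So $C,C'$ is adequate. The two bounds give
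\[
\gamma=w(\Omega)-M^2(\Phi^*+Z)+O(M).
\]
Choose $M$ so large that the error is less than $M^2\eta$ in absolute value. By Theorem~\ref{adequate} we can take
\[
\theta=1-\frac{w(\Omega)-M^2(\Theta+Z)}{(1+R)\,w(\Omega)},\qquad\text{where } w(\Omega)=Z\prod_{i\in I}(1+r_i).\qedhere
\]
\end{proof}

Note. The choice $C=\emptyset$, $C'=\Omega$ is the strategy in which the leader always says white. For three players with $r_1\geq r_2\geq r_3\geq1$ it is optimal exactly when $r_1\geq1+r_2+r_3$~\cite{U1}. Our leader is placed somewhat below the analogous threshold, so that only the lowest levels are worth buying.

\section{Subset sum graphs}
Let $D$ be a finite set with positive integers $a_v$ $(v\in D)$, and write $a(x)=\sum_{v\in x}a_v$.

\begin{definition}
For an explicitly listed set $T\subseteq\{0,\dots,a(D)\}$, the subset sum graph has vertex set $X=\{x\subseteq D:a(x)\in T\}$, and two vertices are adjacent when they are close. The graph is ternary when the family $(a_v)$ consists of $3^0,\dots,3^{\ell-1}$ and of some sums $3^j+3^{j+1}+\dots+3^{j'}$ whose exponent intervals $[j,j']\subseteq[0,\ell-1]$ are pairwise disjoint.
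\end{definition}

In the ternary case each exponent occurs in at most two of the numbers, so there are no carries when $a(x)$ is computed in base 3.

\begin{lemma}\label{dp}
In the ternary case, given $\tau\in T$ and rational numbers $\kappa_v,\kappa'_v$, the sum of $\prod_{v\in x}\kappa_v\prod_{v\in D\setminus x}\kappa'_v$ over all $x$ with $a(x)<\tau$ can be computed in polynomial time. The same holds for $a(x)=\tau$.
\end{lemma}
\begin{proof}
Go through the exponents from high to low, and decide whether $v\in x$ on reaching the leading exponent of $a_v$. We need to remember only how the digits so far compare with those of $\tau$, and whether the sum whose interval contains the current exponent, if there is one, has been chosen. Keep a partial total for each of these six states.
\end{proof}

Our hardness proof passes through another kind of graph.

\begin{definition}
A rule graph has vertex set $\mathcal U\times\{0,1\}^k$, and its edges are given by a list of rules. For $u\ne v$ in $\mathcal U$, the plain rule $(u,v)$ joins $(u,\xi)$ to $(v,\xi)$ for every $\xi$. The switch rule $(u,v,i)$ joins $(u,\xi)$ to $(v,\xi^i)$ for every $\xi$ with $\xi_i=0$. Here $\xi^i$ is $\xi$ with bit $i$ flipped. The input consists of $\mathcal U$, of $k$ in unary, and of the rules.
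\end{definition}

\begin{lemma}\label{rules}
It is NEXP-hard to decide whether a rule graph is 3-colorable.
\end{lemma}
\begin{proof}
A dependency quantified Boolean formula consists of a formula $\varphi$ in variables $b_1,\dots,b_k,f_1,\dots,f_\ell$ and of sets $N_1,\dots,N_\ell\subseteq\{1,\dots,k\}$. It is true when there are Boolean functions $f_j(\xi)$, depending only on the bits $\xi_i$ with $i\in N_j$, such that $\varphi(\xi,f_1(\xi),\dots,f_\ell(\xi))$ holds for all $\xi\in\{0,1\}^k$. Deciding truth is NEXP-complete~\cite{PRA}. We may assume that $\varphi$ is in 3-CNF, by adding the usual auxiliary variables and letting them depend on all bits.

The standard reduction from 3-SAT to 3-colorability~\cite{GJS} turns $\varphi$ into a graph with a triangle $\mathsf T,\mathsf F,\mathsf N$, a triangle $\mathsf N,v,\bar v$ for each variable $v$, and some further vertices. A proper coloring of the triangles extends to the further vertices exactly when each clause has a literal with the color of $\mathsf T$. Let $\mathcal U$ be the vertex set of this graph, and take a plain rule for each of its edges. A coloring now gives a satisfying assignment for each $\xi$. Add these switch rules:
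\begin{itemize}
\item $(u,v,i)$ for all $i$ and all ordered pairs of different $u,v\in\{\mathsf T,\mathsf F,\mathsf N\}$. They say that the colors of $\mathsf T,\mathsf F,\mathsf N$ do not depend on $\xi$.
\item $(b_i,\mathsf T,i)$ and $(\mathsf F,b_i,i)$ for all $i$. They say that $b_i$ has the value $\xi_i$.
\item $(f_j,\bar f_j,i)$ for $i\notin N_j$. It says that $f_j$ does not depend on $\xi_i$.
\end{itemize}
So the rule graph is 3-colorable exactly when the formula is true.
\end{proof}

\begin{theorem}\label{subset}
It is NEXP-hard to decide whether a ternary subset sum graph is 3-colorable.
\end{theorem}
\begin{proof}
We start from a rule graph and build $X$ first, and then $a$ and $T$. The set $D$ is the disjoint union of the following blocks:
\begin{itemize}
\item a block $Y_u$ of size 9 for each $u\in\mathcal U$;
\item a block $E_\rho$ of size 4 for each rule $\rho$;
\item a block $D_i$ for each bit $i$. Its size is a multiple of 4 and at least 16. It contains 4-element sets $E'_\rho$ and $E''_\rho$ for each switch rule $\rho$ on bit $i$, all pairwise disjoint.
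\end{itemize}
The elements of $E_\rho$, and of $E'_\rho$ and $E''_\rho$ if present, are called \emph{private} to $\rho$. Split $D_i$ into a one-element set $D_i^1$ and the rest $D_i^0$. The vertex $(u,\xi)$ is represented by the \emph{main point} $Y_u\cup\bigcup_iD_i^{\xi_i}$. Different main points have distance at least 16.

\smallskip
\emph{Tracks.} For each edge produced by a rule $\rho$ from $u$ to $v$, we walk from its first main point to its second by flipping groups of coordinates in a fixed order that depends only on $\rho$:
\begin{center}
\begin{tabular}{|l|l|}
\hline
plain rule & $E_\rho$;\quad $Y_u\cup Y_v$;\quad $E_\rho$\\
\hline
switch rule on bit $i$ & $E'_\rho$;\quad $E_\rho$;\quad $Y_u\cup Y_v$;\quad $D_i\setminus(E'_\rho\cup E''_\rho)$;\quad $E_\rho$;\quad $E''_\rho$\\
\hline
\end{tabular}
\end{center}
Here $Y_u\cup Y_v$ is cut into four groups of size 4 and one group of size 2, and $D_i\setminus(E'_\rho\cup E''_\rho)$ is cut into groups of size 4. The \emph{track} of the edge contains the starting point and the point reached after each group. For each group $\{v_1,v_2,v_3,v_4\}$ flipped from a point $x$, it also contains $x\triangle\{v_1,v_2\}$ and $x\triangle\{v_1,v_3\}$. Let $X$ consist of the main points and all tracks.

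Consider one track, and give each point the number of flips made to reach it. These numbers are even. Two points with the same number are at distance 2. If the numbers differ, the flips made for the earlier point are among those made for the later one. The distance is then the difference of the numbers, unless some coordinate is flipped twice in between. In that case all of $Y_u\cup Y_v$ is flipped in between, and both the difference and the distance are at least 18. So each group of size 4 gives a $K_4$ minus the edge between its two ends, the group of size 2 gives a single edge, and there are no other edges within the track. A 3-coloring of $K_4$ minus an edge gives its ends the same color, which can be any color. Hence a coloring of the two ends of the track extends to the track exactly when the two colors differ.

We check that there are no further edges in $X$. Two tracks of the same rule differ on a whole block $D_j$. A point that contains $E_\rho$ has distance at least 4 from all main points and from all tracks of other rules. Any other inner point of a track of $\rho$ has the form $x\triangle F$, where $x$ is an end of the track, $F$ is private to $\rho$, and $2\le|F|\le6$. Its distance to a main point other than $x$ is at least 10. Its distance to a point $x'\triangle F'$ of the same form for another rule is at least $16-12=4$ if $x\neq x'$, and is $|F|+|F'|\geq4$ if $x=x'$. So $X$ is 3-colorable exactly when the rule graph is.

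\smallskip
\emph{Numbers.} Give the elements outside the sets $D_i^1$ the numbers $3^0,3^1,\dots$, in an order in which each $D_i^0$ is consecutive. Give the element of $D_i^1$ the number $a(D_i^0)$. This family is ternary. Comparing digits shows that $a(x)=a(x')$ exactly when $x'$ arises from $x$ by \emph{exchanges}. An exchange at $i$ replaces the intersection with $D_i$ by $D_i^1$ if it was equal to $D_i^0$, and conversely.

The set $X$ is closed under exchanges. This is clear for main points. For a point on a track, an exchange at a bit that the rule does not switch gives the corresponding point on another track of the same rule. If the rule switches bit $i$, then at an inner point a nonempty proper subset of $D_i$ has been flipped, so no exchange at $i$ is possible. Therefore $X=\{x:a(x)\in T\}$ with $T=\{a(x):x\in X\}$. All values in $T$ occur at the main points with $\xi=0$ and on the tracks that start there. So $T$ can be listed in polynomial time.
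\end{proof}

\section{Matching Game of a subset sum graph}
Fix a ternary subset sum graph $X$, given by $D$, $a$ and $T$. We build a small Matching Game, and from it a large one. An optimal plan of the large game will have a heavy part and a light part. The heavy part has priority. It leaves each vertex of $X$ a choice between three edges and a penalty, and these three edges are the colors.

\subsection*{The small game}
The set $V$ of players consists of $D$ and of a \emph{selector} $s_\tau$ for each $\tau\in T$. Let $n=|V|$ and put
\[
\mu=\prod_{v\in D}\frac1{10na_v},\qquad t=a(D)+\frac{12\cdot2^n}{\mu},\qquad a_{s_\tau}=t-\tau.
\]
Each $v\in V$ gets odds $r_v=1/(10na_v)<1$. A configuration $y$ is \emph{low}, \emph{critical} or \emph{high} when $a(y)<t$, $a(y)=t$ or $a(y)>t$, respectively. Since $t>2a(D)$, we have the following facts.
\begin{itemize}
\item[(F1)] Subsets of $D$ are low, and configurations with two or more selectors are high. For $x\subseteq D$, the type of $x\cup\{s_\tau\}$ is given by comparing $a(x)$ with $\tau$. In particular, $B(x)$ contains a critical configuration exactly when $x\in X$.
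\item[(F2)] Every subset of $D$ has weight at least $\mu$. The other configurations together have weight at most $\mu/12$.
\end{itemize}

Let $m$ be the least power of 2 with $m\geq26n^2$, and let $J$ be a vector space over $\mathbb F_2$ with $2m$ elements. Choose a hyperplane $H$, a vector $z\notin H$, and a two-dimensional subspace of $H$. Let $\Delta$ be the set of the three nonzero vectors of that subspace. Put $A=H\cup\{z\}$, so that $|A|=m+1$. Let $\Gamma$ be the set of all edges inside $A$, except the three edges inside $\Delta$.

We take $I=J\cup\{\infty\}$. With $W_0=1+10nt$, the prices are:
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
$i$ in & $A\setminus\Delta$ & $\Delta$ & $J\setminus A$ & $\{\infty\}$\\
\hline
$c_i-W_0/2$ & $-2$ & $1$ & $3$ & $4$\\
\hline
\end{tabular}
\end{center}
So $c(e)-W_0$ is an integer, which lies in $[-4,-1]$ for $e\in\Gamma$ and in $[1,7]$ for $e\notin\Gamma$. By \eqref{W},
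\[
0\le W(y)-W_0-10n\bigl(a(y)-t\bigr)\le\tfrac1{10}.
\]
This gives a third fact.
\begin{itemize}
\item[(F3)] $W(y)-c(e)$ is positive when $y$ is high, and when $y$ is critical and $e\in\Gamma$. It is negative in all other cases.
\end{itemize}

\subsection*{The large game}
Put $h=m+1+n^2$, and define $\lambda_y$ and $g_y$ as follows:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$y$ & low & critical & high\\
\hline
$\lambda_y$ & $0$ & $\sum_{e\in\Gamma}(W(y)-c(e))$ & $h\,(mW(y)-c(J))$\\
\hline
$g_y$ & $0$ & $|\Gamma|$ & $hm$\\
\hline
\end{tabular}
\end{center}
Let
\[
\alpha_0=\sum_yw(y)(\lambda_y+m),\qquad \beta_0=\sum_yw(y)\bigl(g_y+mW(y)-c(J)\bigr).
\]

\begin{lemma}\label{compute}
The numbers $\alpha_0$ and $\beta_0$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
We have $W(y)=W(\emptyset)+\sum_{v\in y}(1/r_v-r_v)$. So it suffices to know the total weight of each of the three types, and for each $v$ the total weight of the configurations of each type that contain $v$. For the low and the critical type these follow from (F1) and Lemma~\ref{dp}. For the high type they follow by subtraction.
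\end{proof}

Let $L$ be the least integer that exceeds both
\[
h+1+\sum_{v\in V}(r_v+1/r_v)\qquad\text{and}\qquad \frac{2^n|I|^2+|\beta_0|+1}{\prod_{v\in V}r_v}.
\]
In particular $L>h+W(y)$ for all $y$. The \emph{large game} arises from the small one by adding $h$ players $1,\dots,h$ with odds $L$, and raising each price $c_i$ by $(h-1)L/2$. We write its configurations as $(S,y)$, with $S\subseteq\{1,\dots,h\}$. In the rest of this section $w$, $W$, $B$, $c$ and $\Phi$ refer to the small game.

A plan of the large game is \emph{normal} when it has the following form. It is empty at $(S,y)$ for $|S|\geq2$. It has a matching $P^l_y$ at $(\{l\},y)$ and a matching $Q_y$ at $(\emptyset,y)$. For each $y$, the matchings $P^1_y,\dots,P^h_y$ are pairwise edge-disjoint. We write $G_y$ for their union. The plans $P^l$ are the heavy part, and $Q$ is the light part.

\begin{lemma}\label{normal}
Every optimal plan of the large game is normal. A normal plan has profit $L\alpha+\beta$, where
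\begin{align*}
\alpha&=\sum_{l=1}^h\Phi(P^l)+\sum_yw(y)\sum_{e\in Q_y}\bigl(1-|\{l:e\in U_y(P^l)\}|\bigr),\\
\beta&=\sum_yw(y)\bigl(|G_y\cup U_y(Q)|-c(Q_y)\bigr).
\end{align*}
\end{lemma}
\begin{proof}
For $|S|\geq2$, the ball of $(S,y)$ weighs at most $W(y)+(h-2)L+h/L$ times as much as its center. This is less than $(h-1)L$, so by \eqref{useless} an optimal plan is empty there. Suppose that an edge lies in both $P^l_y$ and $P^{l'}_y$. If we delete it from $P^l_y$, the configuration $(\{l,l'\},y)$ still has it in its ball. So we lose at most $w(y)\bigl((h-2)L^2+LW(y)+1\bigr)$ and save more than $w(y)(h-1)L^2$, which is a gain. Hence an optimal plan is normal.

In a normal plan, the contributions to the profit for a fixed $y$, divided by $w(y)$, are:
\begin{align*}
|S|=2:&\quad (h-1)L^2|G_y|,\\
|S|=1:&\quad L\sum_l\bigl(|U_y(P^l)\cup Q_y|-c(P^l_y)\bigr)-(h-1)L^2|G_y|,\\
|S|=0:&\quad |G_y\cup U_y(Q)|-c(Q_y)-(h-1)L|Q_y|.
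\end{align*}
Larger sets $S$ contribute nothing. Adding these gives the formula.
\end{proof}

A matching with $m$ edges misses exactly one element of $I$. If that element is $\infty$, its price is $c(J)$. Otherwise its price is between $c(J)+1$ and $c(J)+6$. When all $Q_y$ have $m$ edges, we define the \emph{penalty}
\[
\pen(Q)=\sum_yw(y)\bigl(c(Q_y)-c(J)\bigr)\geq0.
\]

\begin{lemma}\label{tight}
Every normal plan has $\alpha\le\alpha_0$. Equality holds exactly when:
\begin{itemize}
\item[(a)] $\col(P^l)=0$ for every $l$;
\item[(b)] $G_y=\emptyset$ for low $y$, $G_y=\Gamma$ for critical $y$, and every $P^l_y$ is a perfect matching of $J$ for high $y$;
\item[(c)] each $Q_y$ has $m$ edges, and none of them lies in $G_{y'}$ for any $y'\in B(y)$.
\end{itemize}
In that case $\beta=\beta_0-\pen(Q)-\col(Q)$.
\end{lemma}
\begin{proof}
By \eqref{profit},
\[
\sum_l\Phi(P^l)=\sum_yw(y)\sum_{e\in G_y}\bigl(W(y)-c(e)\bigr)-\sum_l\col(P^l).
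\]
We claim that the inner sum is at most $\lambda_y$, with equality exactly as in (b). For low and critical $y$ this is immediate from (F3). For high $y$ every edge contributes a positive amount. So a best matching has $m$ edges, and it misses the most expensive element $\infty$. This proves the claim. In the second term of $\alpha$ the inner sum is at most $m$, with equality exactly as in (c).

Under (b) and (c) we have $|G_y|=g_y$ and $G_y\cap U_y(Q)=\emptyset$. Hence $\beta=\sum_yw(y)g_y+\Phi(Q)$, and \eqref{profit} gives the last statement.
\end{proof}

\begin{lemma}\label{no}
If $X$ is not 3-colorable, every plan of the large game has profit at most $L\alpha_0+\beta_0-\mu$.
\end{lemma}
\begin{proof}
Take an optimal plan. It is normal.

CASE 1: $\alpha<\alpha_0$. Both numbers are integer multiples of $\prod_{v\in V}r_v$, because all weights are, and because all edge prices are integers. Also $\beta\le2^n|I|^2$. By the choice of $L$, the profit is at most $L\alpha_0-|\beta_0|-1$.

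CASE 2: $\alpha=\alpha_0$. By Lemma~\ref{tight} we must show that $\pen(Q)+\col(Q)\geq\mu$. If $Q_x$ covers $\infty$ for some $x\in X$, then $\pen(Q)\geq w(x)\geq\mu$. So assume that $Q_x$ is a perfect matching of $J$ for every $x\in X$. Since $|A|=m+1$, it has an edge inside $A$. By (F1), (b) and (c), this edge is not in $\Gamma$. So it is one of the three edges inside $\Delta$, and we take it as the color of $x$. This coloring is not proper, so two close vertices of $X$ share an edge. They lie in a common ball $B(y)$ with $y\subseteq D$, and therefore $\col(Q)\geq w(y)\geq\mu$.
\end{proof}

For the converse we need a supply of matchings. The \emph{difference} of an edge $\{i,j\}\subseteq J$ is $i+j$. For $d\ne0$, the edges with difference $d$ form a perfect matching $F_d$ of $J$. Let $\Sigma$ be the subspace spanned by $\Delta$ and $z$, which has 8 elements. For $d\notin H\cup\Sigma$ we define two modifications of $F_d$:
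\begin{itemize}
\item $F_d^\infty$ arises by replacing $\{z,z+d\}$ with $\{\infty,z+d\}$.
\item For an edge $e=\{i,j\}\subset\Delta$, with its ends in a fixed order, $F^e_d$ arises by replacing $\{z,z+d\}$, $\{i,i+d\}$, $\{j,j+d\}$ with $\{i,j\}$, $\{z,i+d\}$, $\{z+d,j+d\}$.
\end{itemize}
We call $F_d$, $F_d^\infty$ and the three $F_d^e$ the \emph{matchings of $d$}.

\begin{lemma}\label{supply}
Let $d\notin H\cup\Sigma$.
\begin{itemize}
\item[(i)] $F_d$ and $F_d^e$ are perfect matchings of $J$, and $F_d^\infty$ is a matching with $m$ edges. The matchings $F_d^e$ and $F_d^\infty$ have no edge in $\Gamma$.
\item[(ii)] Every edge of a matching of $d$ contains $\infty$ or has its difference in $\Sigma\cup(d+\Sigma)$.
\item[(iii)] Let $d'\notin H\cup\Sigma$ and $d'+\Sigma\neq d+\Sigma$. A matching of $d$ and a matching of $d'$ are edge-disjoint, unless they are $F_d^e$ and $F_{d'}^e$ for the same $e$.
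\end{itemize}
\end{lemma}
\begin{proof}
The vectors $z,i,j$ are different elements of $\Sigma$, and $z+d,i+d,j+d$ lie outside $\Sigma$. So the replacements give matchings of the stated sizes. Each edge of $F_d$ has exactly one end in $H$, so its only edge inside $A$ is $\{z,z+d\}$. The vectors $i+d$ and $j+d$ lie outside $H$ and differ from $z$, so they lie outside $A$. This proves (i).

Each edge of a matching of $d$ is of exactly one of three kinds. It has its difference in $d+\Sigma$, or it is contained in $(d+\Sigma)\cup\{\infty\}$, or it is the edge $e$ of $F_d^e$. This gives (ii). An edge cannot belong to one of the first two kinds for $d$ and to any kind for $d'$, which gives (iii).
\end{proof}

We also use a theorem of H\"aggkvist and Janssen~\cite{HJ}: if each edge of the complete graph on $\nu$ vertices has a list of at least $\nu$ colors, then the edges can be properly colored from their lists.

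\begin{lemma}\label{yes}
If $X$ is 3-colorable, the large game has a plan with profit at least $L\alpha_0+\beta_0-\mu/2$.
\end{lemma}
\begin{proof}
A configuration is close to at most $n^2$ others. So there is a map $\chi:2^V\to\{1,\dots,n^2+1\}$ that takes different values at close configurations. The subspace $\Sigma$ has $m/4>n^2+1$ cosets. Each of them has an element outside $H$, because $z\in\Sigma\setminus H$. Choose $d_1,\dots,d_{n^2+1}$ outside $H$, in different cosets other than $\Sigma$ itself.

\smallskip
\emph{The light part.} Color $X$ properly with the three edges inside $\Delta$, and let $e(x)$ be the color of $x$. With $d=d_{\chi(y)}$, put
\[
Q_y=\begin{cases}
F_d^{e(y)}&\text{if }y\in X,\\
F_d&\text{if }y\subseteq D\text{ and }y\notin X,\\
F_d^\infty&\text{if }y\not\subseteq D.
\end{cases}
\]
Lemma~\ref{supply}(iii) gives $\col(Q)=0$, and (F2) gives $\pen(Q)\le6\cdot\mu/12=\mu/2$.

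\smallskip
\emph{The heavy part.} Call a vector \emph{reserved} when it lies in $\Sigma$ or in one of the cosets $d_j+\Sigma$. There are $8(n^2+2)$ reserved vectors. Since $m\geq26n^2$, we have $2m-8(n^2+2)\geq h$. So we can choose different unreserved vectors $u_1,\dots,u_h$, with indices taken modulo $h$.

For low $y$, let all $P^l_y$ be empty. For high $y$, put $P^l_y=F_{u_{l+\chi(y)}}$. These $h$ matchings are edge-disjoint. Since $h\geq n^2+1$, close high configurations have no common edge in the same $P^l$.

Now treat the critical configurations one at a time. At $y$, give $e\in\Gamma$ the list of all $l$ such that $e\notin P^l_{y'}$ for every configuration $y'$ that is close to $y$ and has already been treated. Each $y'$ excludes at most one $l$, so each list has at least $h-n^2=m+1=|A|$ elements. By the theorem of H\"aggkvist and Janssen, $\Gamma$ can be properly colored from these lists. Let $P^l_y$ be the set of edges with color $l$.

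\smallskip
We have obtained a normal plan that satisfies (a) and (b) of Lemma~\ref{tight}. We check (c). By Lemma~\ref{supply}(ii), $Q_y$ has no edge in $G_{y'}$ when $y'$ is high. If $B(y)$ contains a critical configuration, then by (F1) either $y\in X$ or $y\not\subseteq D$. By Lemma~\ref{supply}(i), $Q_y$ then has no edge in $\Gamma$. So $\alpha=\alpha_0$ and $\beta\geq\beta_0-\mu/2$.
\end{proof}

\section{Generalized $N$ person two color Hat Game}
We can now put the three reductions together.

\begin{theorem}\label{main}
\textsc{Hat} is NEXP-complete under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
A nondeterministic machine can guess a set of configurations, check that it is adequate and compute its weight, all in exponential time. So \textsc{Hat} is in NEXP by Theorem~\ref{adequate}.

For hardness we use Theorem~\ref{subset}. Given a ternary subset sum graph $X$, form the large game of section 5. It has $O(n^2)$ players and $O(n^2)$ prices. All its numbers have polynomially many digits, and by Lemma~\ref{compute} they can be computed in polynomial time, together with
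\[
\Theta=L\alpha_0+\beta_0-\tfrac34\mu\qquad\text{and}\qquad\eta=\tfrac14\mu.
\]
If $X$ is 3-colorable, the maximal profit is at least $\Theta+\eta$ by Lemma~\ref{yes}. If not, it is at most $\Theta-\eta$ by Lemma~\ref{no}. Theorem~\ref{simulate} now gives an instance of \textsc{Hat} whose answer is yes exactly when $X$ is 3-colorable.
\end{proof}

Note. The proof uses the binary notation in an essential way. The hard instances contain probabilities that are exponentially close to 0 or 1, and the gap that separates yes from no is exponentially small. The theorem makes no claim about the symmetric game, about a common probability for all players, or about probabilities bounded away from 0 and 1.

\section{Computational complexity}
The maximal winning probability is a short object: it is a fraction whose denominator divides the product of the denominators of the $p_i$. An optimal strategy is a decision matrix, with one entry for each of the $N$ players and each of the $2^{N-1}$ things he can see. Theorem~\ref{main} limits what can be done about either.

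\begin{theorem}
For the generalized two color Hat Game with $N$ players, rational probabilities written in binary and input length $\sigma$, we have:
\begin{itemize}
\item[(1)] \textsc{Hat} is not in NP. In particular, no algorithm computes the maximal winning probability in time polynomial in $\sigma$.
\item[(2)] Unless EXP${}={}$NEXP, no algorithm computes the maximal winning probability, or an optimal decision matrix, in time polynomial in $2^N$ and $\sigma$.
\item[(3)] Unless PSPACE${}={}$NEXP, there is no polynomial $\pi$ such that every game has an optimal decision matrix whose entries are computed by a Boolean circuit of size at most $\pi(\sigma)$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) The nondeterministic time hierarchy theorem~\cite{SFM} gives $\mathrm{NP}\neq\mathrm{NEXP}$.

(2) The winning probability of a given decision matrix can be computed in time polynomial in $2^N$ and $\sigma$. Since $N\le\sigma$, either algorithm would put \textsc{Hat} in EXP.

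(3) Given such a polynomial, run through all circuits of size at most $\pi(\sigma)$. For each of them add up the probabilities of the winning configurations, one configuration at a time. This decides \textsc{Hat} in polynomial space.
\end{proof}

So the tables for three and four players have no extension to all $N$ that can be evaluated in polynomial time. The adequate set method examines $2^{2^N}$ sets. We do not prove that this number is best possible, but by (2) no method can bring the work down to a polynomial in $2^N$ and $\sigma$ unless EXP${}={}$NEXP.

\begin{thebibliography}{99}
\bibitem{BHT} L. Brice, T. A. Henzinger and K. S. Thejaswini, \emph{Dicey games: shared sources of randomness in distributed systems}, arXiv:2601.18303.
\bibitem{CDE} J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn and A. Winslow, \emph{Reconfiguration of satisfying assignments and subset sums: easy to find, hard to connect}, Theoret. Comput. Sci. 806 (2020), 332--343.
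\bibitem{E} T. Ebert, \emph{Applications of recursive operators to randomness and complexity}, Ph.D. thesis, University of California at Santa Barbara, 1998.
\bibitem{EMV} T. Ebert, W. Merkle and H. Vollmer, \emph{On the autoreducibility of random sequences}, SIAM J. Comput. 32 (2003), 1542--1569.
\bibitem{GJS} M. R. Garey, D. S. Johnson and L. Stockmeyer, \emph{Some simplified NP-complete graph problems}, Theoret. Comput. Sci. 1 (1976), 237--267.
\bibitem{HJ} R. H\"aggkvist and J. Janssen, \emph{New bounds on the list-chromatic index of the complete graph and other simple graphs}, Combin. Probab. Comput. 6 (1997), 295--313.
\bibitem{LS} H. W. Lenstra and G. Seroussi, \emph{On hats and other covers}, arXiv:cs/0509045.
\bibitem{NNW} B. Natura, M. Neuwohner and S. Weltge, \emph{The Pareto cover problem}, arXiv:2202.08035.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, \emph{A note on succinct representations of graphs}, Inform. and Control 71 (1986), 181--185.
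\bibitem{PRA} G. Peterson, J. Reif and S. Azhar, \emph{Lower bounds for multiplayer noncooperative games of incomplete information}, Comput. Math. Appl. 41 (2001), 957--992.
\bibitem{SFM} J. I. Seiferas, M. J. Fischer and A. R. Meyer, \emph{Separating nondeterministic time complexity classes}, J. ACM 25 (1978), 146--167.
\bibitem{U1} T. van Uem, \emph{Generalized three and four person hat game}, North-West. Eur. J. Math. 10 (2024), 25--53; arXiv:1704.04244.
\bibitem{U2} T. van Uem, \emph{Asymmetric five person hat game}, arXiv:2211.09819.
\end{thebibliography}

\end{document}
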